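# Backward error of outer approximation and Benders decomposition with inexact subproblems

Claude

*Autonomous unpublished manuscript*

## Abstract

When the nonlinear programming (NLP) subproblems of a convex mixed integer nonlinear program (MINLP) are solved to a tolerance $\delta$, each answer is exact for some perturbation of the data, but the perturbation varies with the integer assignment. We determine how far the data must move for the final outcome to be exact for a single MINLP. We consider problems in conic form, with a cone with nonempty interior, data of norm at most one, and normwise perturbations.

With bounded integer variables and $d$ continuous variables, the final lower bound or infeasibility verdict of inexact outer approximation and generalized Benders decomposition is exact for a problem at distance $O(d^{1/4}\log^{7/4}(4d)\sqrt\delta)$. This requires no constraint qualification, no bound on the continuous variables, and no correct classification of subproblem feasibility. For binary variables, a further perturbation, whose size depends on the norm of the reported point, makes the reported assignment the only optimal one. Linear examples show that, for small $\delta$, the first bound is sharp up to its logarithmic factor. If $k$ of the integer variables are unbounded, the sharp exponent of $\delta$ in the underlying infeasibility theorem is $1/(k+2)$.

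**Keywords:** Mixed integer nonlinear programming, outer approximation, generalized Benders decomposition, inexactness, backward error, condition number.

## 1 Introduction

Generalized Benders decomposition (GBD) was obtained by Geoffrion [6] from the method of Benders [1]. Outer approximation (OA) is due to Duran and Grossmann [4], and was extended by Fletcher and Leyffer [5] and, in conic form, by Lubin et al. [13]. Both methods alternate between a mixed integer linear master problem and an NLP subproblem in which the integer variables are fixed. Their classical theory assumes exact subproblem solutions.

Li and Vicente [11] asked what remains of this theory when the optimality conditions of the subproblems hold only up to residuals. They subtracted the residuals from the cuts and proved that OA and GBD then find the best of the approximate subproblem solutions. Their result needs inequalities linking all pairs of integer assignments, and it needs the feasibility of every subproblem to be classified correctly. It does not show that the point found solves a MINLP close to the given one.

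Other work keeps the cuts valid or bounds the variables. Zakeri, Philpott, and Ryan [19] use suboptimal but exactly feasible dual solutions, and Neumaier and Shcherbina [14] absorb dual residuals using bounds on the variables. Coey, Lubin, and Vielma [2] analyze the feasibility tolerance of the master solver. Tamm and Kronqvist [18] relate inexactness to constraint qualifications and cycling. The result closest to ours is that of Kerger et al. [9], who convert inexact first order answers into exact answers for a nearby convex instance. That instance need not have the form of the original, and its distance grows with the radius of the domain and the number of queries.

In this paper we ask for the *backward error* of the whole computation: the smallest change of the coefficients that makes its outcome correct. The answer can be much larger than the tolerance. For a small $a>0$, consider
$$ay-x+a\ge0,\qquad -ay+x+a\ge0,\qquad x\in\{-1,1\},\ y\in\mathbb R .$$
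Adding the constraints with weights $\frac12+ax$ and $\frac12-ax$ gives $2a^2xy-a\ge0$. A solver that neglects residuals of size $2a^2$ may thus declare both subproblems infeasible. Yet the problem stays feasible when the coefficients of $y$ change by $\Delta_1,\Delta_2\in[-a/2,a/2]$ and the constants change by at most $a/2$. Indeed, take $y=x/(a+(\Delta_1-\Delta_2)/2)$ and choose $x$ so that $(\Delta_1+\Delta_2)y\ge0$. Half of the digits are lost. We will prove that, with bounded integer variables, the exponent is never worse.

We work with the formulation
$$\mathrm P\qquad \min\ h(x)+c^\top y\quad\text{s.t.}\quad Gy+g(x)\in C,\quad x\in X,\quad y\in Y=\mathbb Z^k\times\mathbb R^{d-k}.$$
Here $X\subset\mathbb Z^n$ is finite and nonempty, $d\ge1$, and $h$ and $g$ are affine. The set $C$ is a closed convex cone, other than the whole space, with an interior point $e_C$. Inequalities given by finite convex functions can be put in this form through the conic hulls of their epigraphs. The usual setting of OA and GBD is $k=0$.

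A claim that P has no feasible point of value at most $U$ is a claim that the system
$$\mathcal S\qquad Ay+b(x)\in K,\quad x\in X,\quad y\in Y$$
is infeasible, where
$$Ay+b(x)=\big(U-h(x)-c^\top y,\ Gy+g(x)\big),\qquad K=\mathbb R_+\times C,\qquad e=(1,e_C).$$
We call this system $\mathcal S(U)$, and we omit the first component when $U=+\infty$.

Let $K^*$ be the dual cone and let $\Lambda=\{\mu\in K^*:e^\top\mu=1\}$, a compact convex set. Norms of vectors are Euclidean unless indicated. We measure the data by
$$\|A\|=\max_{\mu\in\Lambda}\|A^\top\mu\|,\qquad \|b\|=\max_{x\in X,\ \mu\in\Lambda}|\mu^\top b(x)|.$$
For the nonnegative orthant, with $e$ the vector of ones, these are the largest norm of a row of $A$ and the largest absolute entry of $b(x)$. The *distance* between two systems with the same $K$, $X$, $Y$ is $\max\{\|\tilde A-A\|,\|\tilde b-b\|\}$. The *margin* of a point is
$$m(x,y)=\min_{\mu\in\Lambda}\mu^\top(Ay+b(x)),$$
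and the point satisfies the conic constraint if and only if $m(x,y)\ge0$. We say that $\mathcal S$ is **$\delta$-infeasible** if
$$m(x,y)\le\delta(1+\|y\|)\qquad\text{for all }(x,y)\in X\times Y.\tag{1}$$

This is what a computation with tolerance $\delta$ establishes. A point violating (1) satisfies every cut
$$\mu^\top(Ay+b(x))\ge r^\top y+r_0,\qquad \mu\in\Lambda,\quad \|r\|\le\delta,\quad |r_0|\le\delta .$$
Hence any refutation by such cuts implies (1), whether or not it uses branching.

Let $\rho$ be the distance from a feasible system to infeasibility. For normalized data, $1/\rho$ is the condition number in the sense of Renegar [17]. Let $\delta^*$ be the least $\delta$ satisfying (1), which is a radius of robust feasibility (see [12] for this notion in the mixed integer case). Clearly $\delta^*\le\rho$. For $k=0$ the minimax theorem gives
$$\sup_y\{m(x,y)-\delta\|y\|\}=\min\{\mu^\top b(x):\mu\in\Lambda,\ \|A^\top\mu\|\le\delta\}.\tag{2}$$
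If there is only one assignment, subtracting $e\mu^\top A$ from $A$ and a multiple of $e$ from $b$ shows that $\rho=\delta^*$. With several assignments these perturbations conflict, much as they do for linear equations with several right-hand sides [7]. We show that the worst case is then $\rho\asymp(\delta^*)^{1/(k+2)}$, for normalized data and fixed $d>k$. In particular, for $k=0$, decomposition squares the condition number.

Section 2 proves the bound for $k=0$, applies it to OA and GBD, and shows that it is sharp. Section 3 treats unbounded integer variables. Section 4 discusses the scope of the results, and two geometric lemmas are proved in the Appendix.

## 2 Bounded integer variables

### 2.1 From inexact infeasibility to a perturbed problem

We use the following normalization throughout.

**Assumption 2.1** *The system $\mathcal S$ satisfies $\|A\|\le1$ and $\|b\|\le1$, and $0<\delta\le1$.*

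The first step holds for every $k$. Suppose that $\mathcal S$ is $\delta$-infeasible, and let $a_0$ be the point of least norm in $A^\top\Lambda$. Then $\|a_0\|\le\delta$. To see this when $a_0\ne0$, round $ta_0/\|a_0\|$ to a point $y\in Y$. Since $a^\top a_0\ge\|a_0\|^2$ for all $a\in A^\top\Lambda$, we get
$$t\|a_0\|-\sqrt k-1\le m(x,y)\le\delta(1+t+\sqrt k),$$
and we let $t\to\infty$.

Set $A_0=A-ea_0^\top$ and $Z=A_0^\top\Lambda$. The set $Z$ contains $0$, and its points have norm at most $2$. The margin $m_0(x,y)=m(x,y)-a_0^\top y$ of the system with data $(A_0,b)$ satisfies
$$m_0(x,y)\le2\delta(1+\|y\|)\qquad\text{on }X\times Y.\tag{3}$$
For a finitely supported probability measure $\nu$ on $Z$, write $\varphi(v)=\mathbb E_\nu|z^\top v|$. The next lemma says that one perturbation serves all assignments, provided that $\|y\|$ in (3) can be replaced by $\varphi$.

**Lemma 2.1** *Let $\mathcal S$ be $\delta$-infeasible and satisfy Assumption 2.1. Suppose that $\eta\ge\delta$, a linear map $T:\mathbb R^d\to\mathbb R^d$, and a measure $\nu$ satisfy*
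$$|z^\top(y-Ty)|\le\eta\|y\|\qquad(z\in Z,\ y\in\mathbb R^d),\tag{4}$$
$$m_0(x,Ty)\le\eta\,(1+\varphi(Ty))\qquad(x\in X,\ y\in Y).\tag{5}$$
*Then there is a system at distance at most $7\eta$ from $\mathcal S$, with $\tilde b=b-6\eta e$, whose margin satisfies $\tilde m\le-\eta$ on $X\times Y$.*

**Proof.** If $\eta>1/4$, take $\tilde A=0$. Then $\tilde m\le1-6\eta\le-\eta$.

Now let $\eta\le1/4$, and put $\bar z=\mathbb E_\nu z$ and $v=Ty$. Since $0\in Z$,
$$m_0(x,v)\le1+\min_{z\in Z}z^\top v\le1+\mathbb E_\nu\min\{0,z^\top v\}=1+\tfrac12\big(\bar z^\top v-\varphi(v)\big).$$
Multiply this inequality by $4\eta$, multiply (5) by $1-4\eta$, and add. This gives
$$m_0(x,v)\le5\eta+2\eta\,\bar z^\top v-\eta\varphi(v).$$
For $\tilde A=(A_0-2\eta\,e\bar z^\top)T$ we obtain
$$\tilde m(x,y)=m_0(x,v)-2\eta\,\bar z^\top v-6\eta\le-\eta\,(1+\varphi(Ty)).\tag{6}$$
Finally, for $\mu\in\Lambda$ and $z=A_0^\top\mu$,
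$$\mu^\top(\tilde A-A)y=z^\top(Ty-y)-a_0^\top y-2\eta\,\bar z^\top Ty .$$
By (4), $|\bar z^\top Ty|\le(2+\eta)\|y\|$. Hence $\|\tilde A-A\|\le\eta+\delta+2\eta(2+\eta)\le7\eta$. ∎

The map $T$ should remove the directions in which the constraints hardly vary, so that $\varphi$ controls the norm in the remaining directions. Define
$$\kappa_d=\min\big\{4d,\ 310\sqrt d\,\log_2^{7/2}(4d)\big\}.$$

**Lemma 2.2** *For every nonempty compact $Z\subset\mathbb R^d$ and every $\eta>0$, there are a linear map $T$ satisfying (4) and a finitely supported probability measure $\nu$ on $Z$ such that*
$$\eta\|Ty\|\le\kappa_d\,\varphi(Ty)\qquad\text{for all }y\in\mathbb R^d.\tag{7}$$

The proof is in Appendix A.1. With a factor linear in $d$, the lemma is close to the classical comparison of inner and outer radii of convex bodies [15]. Most of the work goes into the factor $\sqrt d$, which is the one needed for a sharp result.

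**Theorem 2.1** *Let $k=0$, and let $\mathcal S$ be $\delta$-infeasible and satisfy Assumption 2.1. Then there is an infeasible system at distance at most $10\sqrt{\kappa_d\delta}$ from $\mathcal S$.*

**Proof.** Let $\eta=\sqrt{2\kappa_d\delta}\ge2\delta$, and take $T$ and $\nu$ from Lemma 2.2. Since $Y=\mathbb R^d$, inequality (3) holds at $Ty$. With (7), it gives
$$m_0(x,Ty)\le2\delta+\frac{2\delta\kappa_d}{\eta}\varphi(Ty)\le\eta\,(1+\varphi(Ty)).$$
Lemma 2.1 applies, and $7\sqrt2<10$. ∎

The bound does not depend on the cone, the number of constraints, or the set $X$.

### 2.2 Inexact OA and GBD algorithms

Let $k=0$, and let $\mathrm{NLP}(x)$ be problem P with $x$ fixed.

**Assumption 2.2** *Applied to $\mathrm{NLP}(x^j)$, the solver returns one of the following answers.*

1. *"Solved", with $y^j$ and $\lambda^j\in C^*$ such that, for $r^j=c-G^\top\lambda^j$,*
$$Gy^j+g(x^j)+\delta e_C\in C,\qquad\|r^j\|\le\delta,\qquad|c^\top y^j+(\lambda^j)^\top g(x^j)|\le\delta.$$
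2. *"Infeasible", with $\mu^j\in C^*$ such that, for $v^j=G^\top\mu^j$,*
$$e_C^\top\mu^j=1,\qquad\|v^j\|\le\delta,\qquad(\mu^j)^\top g(x^j)<0.$$

These tests involve only the subproblem at hand. Either answer may misclassify its feasibility.

Write $C$ as a product of one or more cones, and let a subscript $i$ denote the block of the $i$th factor. As in [11], the residuals are subtracted from the slopes. The OA cuts for the two answers are
$$\alpha\ge h(x)+(c-r^j)^\top y,\qquad(\lambda_i^j)^\top(Gy+g(x))_i\ge0\quad\text{for all }i,\tag{8}$$
$$(\mu_i^j)^\top(Gy+g(x))_i\ge(e_{C,i}^\top\mu_i^j)\,(v^j)^\top y\quad\text{for all }i.\tag{9}$$
Summing the inequalities in (8), and those in (9), gives the respective GBD cuts
$$\alpha\ge h(x)-(\lambda^j)^\top g(x),\qquad\qquad(\mu^j)^\top g(x)\ge0.\tag{10}$$

**Algorithm 2.1 (Inexact OA or GBD)**

**Initialization.** Choose $x^0\in X$, and put $p=0$ and $\mathrm{UBD}=+\infty$.

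**REPEAT**

1. Call the solver on $\mathrm{NLP}(x^p)$, and store the OA cuts or the GBD cut of its answer.
2. If the answer is "solved" and $h(x^p)+c^\top y^p<\mathrm{UBD}$, replace UBD by this value and put $(\bar x,\bar y)=(x^p,y^p)$.
3. Minimize $\alpha$ subject to the stored cuts, $x\in X$, and $\alpha<\mathrm{UBD}-\delta$. Take $x^{p+1}$ from a minimizer, or from any feasible point if the minimum is not attained. Increase $p$ by one.

**UNTIL** the master problem in Step 3 is infeasible.

**Theorem 2.2** *Let $k=0$. Under Assumption 2.2, Algorithm 2.1 visits each assignment at most once. Let $U$ be the final value of* UBD, *suppose that $\mathcal S(U)$ satisfies Assumption 2.1, and let $\Delta=10\sqrt{\kappa_d\delta}$.*

*(a) There is a problem at distance at most $\Delta$ from* P *with no feasible point of value at most $U$. If $U=+\infty$, this problem is infeasible.*

*(b) Suppose that $X\subset\{0,1\}^n$ and $U<+\infty$, and let $\gamma=\Delta(2+\|\bar y\|)$. There is a problem $\tilde{\mathrm P}$ whose minimum is attained, for which $(\bar x,\bar y)$ is feasible and $\bar x$ is the only optimal assignment. Its data satisfy $\|\tilde A-A\|\le\Delta$ and*
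$$\tilde b(x)-b(x)=\big(t_0+t^\top(x-\bar x)\big)e,\qquad|t_0|\le\gamma,\quad\|t\|_\infty\le\gamma .$$

**Proof.** *Part I. Finite termination.* In both methods the stored cuts imply (10). After the answer "infeasible", the second cut in (10) excludes $x^j$. After the answer "solved", the first cut gives, at $x=x^j$,
$$\alpha\ge h(x^j)+c^\top y^j-\delta\ge\mathrm{UBD}-\delta,$$
which also excludes $x^j$.

*Part II. The system $\mathcal S(U)$ is $\delta$-infeasible.* Suppose that $m(x,y)>\delta(1+\|y\|)$ at some point. Then
$$Gy+g(x)-\delta(1+\|y\|)e_C\in C,\qquad \alpha:=h(x)+c^\top y+\delta\|y\|<U-\delta .$$
Since $\|r^j\|\le\delta$ and $\|v^j\|\le\delta$, the point $(x,y,\alpha)$ satisfies all cuts (8) and (9), and hence all cuts (10). This contradicts the infeasibility of the last master problem. Theorem 2.1 now gives (a).

*Part III. Optimality of $\bar x$.* Take the system constructed in Theorem 2.1. It has $\tilde b=b-6\eta e$ with $6\eta\le\Delta$, and margin $\tilde m\le-\eta$. Since $m(\bar x,\bar y)\ge-\delta$, we have
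$$\tilde m(\bar x,\bar y)\ge-\delta-\Delta(1+\|\bar y\|)\ge-\gamma.$$
Add $\gamma(1-\|x-\bar x\|_1)e$ to $\tilde b(x)$. This term is affine on $\{0,1\}^n$, and the total change of $b$ has the stated form. Let $\tilde{\mathrm P}$ be the problem whose system at level $U$ is the result.

The point $(\bar x,\bar y)$ now has nonnegative margin, so it is feasible for $\tilde{\mathrm P}$ with value at most $U$. For $x\ne\bar x$ the margin is still at most $-\eta$, so every feasible point with $x\neq\bar x$ has value at least $U+\eta$.

It remains to check attainment, which is clear if $\tilde A=0$. Otherwise $\tilde{\mathrm P}$ depends on $y$ only through $Ty$. By (6) and (7), the vectors $Ty$ of the feasible points with value at most $U$ form a bounded set, and this set is closed. ∎

**Corollary 2.1** *Let $k=0$, let Assumption 2.2 hold, and let $\mathcal S(+\infty)$ satisfy Assumption 2.1. Suppose that no perturbation of size at most $\rho$ changes whether* P *is feasible. If $\delta\le\rho^2/(100\kappa_d)$, then Algorithm 2.1 ends with $\mathrm{UBD}<+\infty$ if and only if* P *is feasible.*

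**Proof.** If $\mathrm{UBD}=+\infty$, use Theorem 2.2(a) and $\Delta\le\rho$. Otherwise, adding $\delta e_C$ to $g$ makes P feasible, and $\delta\le\Delta\le\rho$. ∎

**Remark 2.1** The duality gap in Assumption 2.2 equals the complementarity residual plus $(r^j)^\top y^j$. The second term cannot be left out of the test. Consider
$$\min\{x+\delta y:\ y\ge0,\ x\in\{0,1\}\},\qquad \delta\le1/10.$$
For $x=0$, the point $y=2/\delta$ with $\lambda=0$ is feasible, is exactly complementary, and has residual $\delta$. A method that accepts it and compares it with $(x,y)=(1,0)$ prefers $x=1$. However, no perturbation of size $1/10$ makes $x=1$ strictly better than $x=0$.

### 2.3 Sharpness of the bound

The powers of $\delta$ and of $d$ are both necessary, even for linear constraints.

**Theorem 2.3** *Let $d\ge1$ and $0<\delta\le1/(121\sqrt{d+1})$. There is a system with $k=0$ and $K=\mathbb R^{d+1}_+$, satisfying Assumption 2.1, such that:*

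*(a) Assumption 2.2 permits the answer "infeasible" for every $x\in X$;*

*(b) every system at distance at most $(d+1)^{1/4}\sqrt\delta/16$ from it is feasible.*

**Proof.** Let $N=\lceil3(d+1)^{-1/4}\delta^{-1/2}\rceil$ and $a=1/(2N)$. Then $33\le N\le4(d+1)^{-1/4}\delta^{-1/2}$. Identify $\mathbb R^d$ isometrically with $e^\perp\subset\mathbb R^{d+1}$, where $e$ is the vector of ones. The system is
$$a(y-x+2e)\ge0,\qquad y\in e^\perp,\quad x\in X,$$
$$X=\{x\in\mathbb Z^{d+1}:\ \|x\|_\infty\le N,\ \ e^\top x\ge0,\ \ \|x\|_1\ge N(d+1)/4\}.$$
It has $\|A\|\le a$ and $\|b\|\le\frac12+2a$.

*Part I. Every subproblem can be declared infeasible.* At a feasible point, the entries of $y-x+2e$ are nonnegative and have mean at most $2$. Hence $m(x,y)\le1/N$ and
$$\sqrt{d+1}\,\|y\|\ge\|y\|_1\ge\|x\|_1-4(d+1)\ge N(d+1)/8 .$$
It follows that $m(x,y)\le\frac89\delta\|y\|$ at all points, and that $m(x,0)<0$. The continuous function $m(x,y)-\delta\|y\|$ is thus negative and tends to $-\infty$ as $\|y\|\to\infty$. Its supremum is negative, and (2) supplies the required multiplier.

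*Part II. Every system within distance $a/2$ is feasible.* Let $Q$ be the orthogonal projection onto $e^\perp$. Every unit vector $y\in e^\perp$ with $Q\tilde Ay=0$ satisfies $\|(\tilde A-A)y\|\ge a$. The squared Frobenius norm of $\tilde A-A$ is at most $(d+1)a^2/4$, so the kernel of $Q\tilde A$ has dimension at most $(d+1)/4$. Its range $V$ therefore has dimension at least $d-(d+1)/4\ge(d+1)/4$.

Let $t$ be a vertex of $V\cap[-N,N]^{d+1}$. At least $\dim V$ of its entries equal $\pm N$. There are $y$ and a scalar $s$ with $\tilde Ay=at+se$. After changing the signs of $y$, $t$, and $s$ if necessary, we have $s\ge0$. Round $t$ up to $x=\lceil t\rceil$, which belongs to $X$. Then
$$\tilde Ay+\tilde b(x)\ge a(t-x+2e)-\tfrac a2e\ge0 .$$
Since $a/2\ge(d+1)^{1/4}\sqrt\delta/16$, this proves (b). ∎

The set $X$ can be described by linear constraints with auxiliary binary variables. This does not affect (b), because the proof allows $\tilde b-b$ to depend arbitrarily on the assignment. The same applies to Theorem 3.2 below.

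## 3 Unbounded integer variables

### 3.1 From inexact infeasibility to a perturbed problem

When $k>0$, the point $Ty$ need not belong to $Y$, so (3) cannot be applied to it. We need a point of $Y$, of controlled norm, at which the constraints take nearly the same values. The next lemma provides one. A *Euclidean seminorm* is the square root of a positive semidefinite quadratic form. We set $C_0=3$ and $C_k=C_{k-1}+3k^k$.

**Lemma 3.1** *Let $q\le\|\cdot\|$ be a Euclidean seminorm on $\mathbb R^d$, and let $0<\varepsilon\le1$. There is a linear map $T$ with $q(y-Ty)\le\varepsilon\|y\|$ on $\mathbb R^d$ such that, for every $y\in Y$, some $y'\in Y$ satisfies*
$$q(y'-Ty)\le k\varepsilon,\qquad\|y'\|\le C_k\,\varepsilon^{-(k+1)}(1+q(Ty)).$$

The proof is in Appendix A.2.

**Theorem 3.1** *Let $0\le k\le d$, and let $\mathcal S$ be $\delta$-infeasible and satisfy Assumption 2.1. Then there is an infeasible system whose distance from $\mathcal S$ is at most*
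$$14\,(1+k+C_k)\sqrt d\ \delta^{1/(k+2)} .$$

**Proof.** Define $Z$ and $m_0$ as in Section 2.1. The theorem of Kiefer and Wolfowitz [10] gives a finitely supported probability measure $\nu$ on $Z$ with
$$\max_{z\in Z}(z^\top v)^2\le d\,\mathbb E_\nu(z^\top v)^2\qquad\text{for all }v.$$
Let $q(v)=\frac12(\mathbb E_\nu(z^\top v)^2)^{1/2}$, which is at most $\|v\|$. Since $4q(v)^2\le\varphi(v)\max_Z|z^\top v|$, we obtain
$$\max_{z\in Z}|z^\top v|\le2\sqrt d\,q(v)\le d\,\varphi(v).\tag{11}$$

Apply Lemma 3.1 with $\varepsilon=\delta^{1/(k+2)}$, and put $\eta=2(1+k+C_k)\sqrt d\,\varepsilon\ge\delta$. Condition (4) follows from (11). For $y\in Y$, let $y'$ be the point given by the lemma. By (3) and (11),
$$\begin{aligned}
m_0(x,Ty)&\le m_0(x,y')+2\sqrt d\,k\varepsilon\\
&\le2\delta+2C_k\varepsilon\,(1+q(Ty))+2\sqrt d\,k\varepsilon\ \le\ \eta\,(1+\varphi(Ty)).
\end{aligned}$$
This is (5), and Lemma 2.1 completes the proof. ∎

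**Remark 3.1** The loss in the exponent comes only from directions in which all the constraints are nearly constant. Suppose, in addition, that $\max_{\mu\in\Lambda}|\mu^\top Ay|\ge\sigma\|y\|$ for all $y$, with $\sigma\ge2\delta$. Then (11) gives $\|y\|\le2d\varphi(y)/\sigma$. Lemma 2.1 applies with $T=I$ and $\eta=4d\delta/\sigma$, and the backward error is at most $28d\delta/\sigma$.

### 3.2 Sharpness of the exponent

One continuous variable suffices to attain the exponent of Theorem 3.1.

**Theorem 3.2** *Let $k\ge0$, $d=k+1$, and $0<\delta\le12^{-(k+2)}$. There is a $\delta$-infeasible system with $Y=\mathbb Z^k\times\mathbb R$ and $K=\mathbb R_+^{d+1}$, satisfying Assumption 2.1, such that every system at distance at most $\delta^{1/(k+2)}/(144d^2)$ from it is feasible.*

**Proof.** Let $N=\lceil2\delta^{-1/(k+2)}\rceil$, so that $24\le N\le3\delta^{-1/(k+2)}$. Put $a=1/N$, $\gamma=a/(8d)$, and $\omega=\gamma/(2d)$. Define a linear map $L$ by
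$$(Ly)_1=ay_1,\qquad(Ly)_i=ay_i-y_{i-1}\quad(2\le i\le d).$$
For $y\in Y$, the first $k$ entries of $Ly$ lie in $a\mathbb Z$. Let
$$\mathcal T=\big\{t\in[-2,2]^d:\ |t_1|\ge\tfrac12,\ \text{ or }\operatorname{dist}(t_i,a\mathbb Z)\ge\tfrac a4\text{ for some }i\le k\big\}.$$
This set is symmetric about the origin and is a union of boxes with vertices in $\omega\mathbb Z^d$. Let $X=\{x\in\mathbb Z^d:\omega x\in\mathcal T\}$, and consider the system
$$\gamma+(Ly-\omega x)_i\ge0\quad(1\le i\le d),\qquad\gamma-\sum_{i=1}^d(Ly-\omega x)_i\ge0.\tag{12}$$
We show that (12) is $\delta$-infeasible and stays feasible under perturbations of size $\gamma/2$. Dividing its data by $3d$ then gives the theorem.

*Part I. The system is $\delta$-infeasible.* The slacks in (12) have mean $\gamma$, so $m\le\gamma$. At a feasible point, $\|Ly-\omega x\|_\infty\le d\gamma=a/8$. The second alternative in the definition of $\mathcal T$ is therefore impossible for $\omega x$, and so $|\omega x_1|\ge\frac12$.

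It follows that $|y_1|\ge N/4\ge6$. Since $\|Ly\|_\infty\le3$, induction gives
$$|y_i|\ge N(|y_{i-1}|-3)\ge N|y_{i-1}|/2.$$
Thus $\|y\|\ge N^{k+1}/2^{k+2}$, and $m\le\gamma\le(2/N)^{k+2}\|y\|\le\delta\|y\|$.

*Part II. Reduction to a statement about a group.* Consider a perturbation of size at most $\gamma/2$. It adds a linear function of $y$ to each of the $d+1$ slacks. Let $s(y)$ be the mean of these functions. After subtracting $s(y)$, the linear parts of the slacks again sum to zero.

The perturbed slacks are therefore those of (12) with $L$ replaced by a map $\tilde L$, plus $s(y)$, plus constants of absolute value at most $\gamma/2$. The entries of $\tilde L-L$ are at most $\gamma\le a/8$ in absolute value.

Suppose that $\tilde Ly\in\mathcal T$ for some $y\in Y$. By symmetry we may assume that $s(y)\ge0$. Choose $x\in X$ with $\|\tilde Ly-\omega x\|_\infty\le\omega$. Every perturbed slack is then at least $\gamma-d\omega-\gamma/2=0$. It thus suffices to show that the additive group $H=\tilde LY$ meets $\mathcal T$.

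*Part III. The group $H$ meets $\mathcal T$.* Assume that it does not. Then, for $p\in H\cap[-2,2]^d$, $i\le k$, and $t\in a\mathbb Z$,
$$|p_i-t|\le3a/4\quad\Longrightarrow\quad|p_i-t|<a/4.\tag{13}$$
Let $u^1,\dots,u^d$ be the coordinate vectors. For $j=d,\dots,1$ we construct $p^j\in H$ with $\|p^j-u^j\|_\infty\le a/4$.

The group $H$ contains the line spanned by $\tilde Lu^d$. Let $p^d$ be the point of this line whose last entry is $1$. Its other entries are at most $1/7$ in absolute value. The segment from $0$ to $p^d$ lies in $H\cap[-2,2]^d$, so by continuity these entries are smaller than $a/4$ in absolute value.

Now let $j\le k$. Since $Lu^j=au^j-u^{j+1}$, the point $\tilde Lu^j+p^{j+1}$ is within $3a/8$ of $au^j$ in the maximum norm. Subtract a multiple of $p^d$ to make its last entry zero. This gives $p\in H$ with $p_d=0$ and $\|p-au^j\|_\infty\le a/2$.

For $l=1,\dots,N$, the point $lp$ lies in $H\cap[-2,2]^d$. By (13) and induction on $l$, we have $\|lp-lau^j\|_\infty<a/4$. Take $p^j=Np$.

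The last point constructed, $p^1$, belongs to $\mathcal T$. This is a contradiction. ∎

## 4 Conclusions and final remarks

For normalized conic problems with bounded integer variables, inexact OA and GBD have backward error of order $\sqrt\delta$, however many subproblems are solved or misclassified. The only conditions on the residuals are tests on each subproblem separately. To decide feasibility at distance $\rho$ from ill-posedness, a tolerance of order $\rho^2/\sqrt d$ is sufficient up to logarithmic factors, and in general necessary. Each unbounded integer variable raises the power of $\rho$ by one.

The results have several limits.

- The perturbations are normwise and need not preserve sparsity.
- Theorem 2.2(b) asserts exact optimality of the assignment $\bar x$, but only feasibility of $\bar y$. Its perturbation is bounded coefficient by coefficient in $x$, which allows $\|\tilde b-b\|$ to be of order $n\gamma$.
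- An equality written as two inequalities makes a problem ill-posed, and the bounds are then uninformative. Such constraints should be kept exact. Linear equalities can be eliminated beforehand. Bounded continuous variables, together with exact constraints on them, can be included in $x$ in Theorems 2.1 and 3.1, whose proofs use $X$ only through $\|b\|\le1$.
- We have not determined whether the logarithmic factor in $\kappa_d$ is necessary, nor the best constants in Theorem 3.1.

## A Appendix

### A.1 Proof of Lemma 2.2

We alternate two steps. The first is a variant of the optimal design argument of [10]. The second combines Maurey's sampling argument [16] with a random projection, in the spirit of Kashin's theorem on sections of the cross-polytope [8].

**Lemma A.1** *Let $Z\subset\mathbb R^d$ be nonempty and compact, $V$ a subspace of $\operatorname{span}Z$, $F:V\to\mathbb R^D$ linear, and $\tau>0$. There are a linear map $T:V\to V$, a probability measure $\nu$ on at most $2d^2$ points of $Z$, and vectors $w(z)\in\mathbb R^D$ of norm at most $4D/\tau$, such that*

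*(i) $|z^\top(y-Ty)|\le\tau\|Fy\|$ and $\|FTy\|\le\|Fy\|$ for all $z\in Z$ and $y\in V$;*

*(ii) $Fv=\mathbb E_\nu[(z^\top v)\,w(z)]$ for all $v\in TV$.*

**Proof.** The case $V=\{0\}$ is trivial. Otherwise, regard $\mathcal Q=\operatorname{conv}\{zz^\top:z\in Z\}$ as a compact set of quadratic forms on $V$. It contains a positive definite form $\Sigma_0$. Put $\xi=\tau^2/(4D)$, and let $\Sigma=(\Sigma_0+\Sigma_1)/2$ maximize
$$\Psi(\Sigma)=\log\det(\Sigma+\xi F^\top F)-\log\det(\Sigma|_{\ker F})$$
over $\Sigma_1\in\mathcal Q$. By Carathéodory's theorem, $\Sigma=\mathbb E_\nu zz^\top$ for a measure $\nu$ on at most $2d^2$ points.

Choose a basis $(u_i)$ of $V$ that is orthonormal for $\Sigma$ and for which the vectors $Fu_i$ are orthogonal. Put $\gamma_i=\|Fu_i\|$. At most $D$ of the $\gamma_i$ are positive, and the other $u_i$ span $\ker F$. The derivative $\ell$ of $\Psi$ at $\Sigma$ is the linear functional given by
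$$\ell(zz^\top)=\sum_{\gamma_i>0}\frac{(z^\top u_i)^2}{1+\xi\gamma_i^2}.$$
It is nonnegative on $\mathcal Q$, and $\ell(\Sigma)\le D$. By optimality,
$$\ell(zz^\top)\le\ell(\Sigma_1)\le2\ell(\Sigma)\le2D\qquad\text{for all }z\in Z.$$

Let $I=\{i:\xi\gamma_i^2\ge1\}$. For $y=\sum_ia_iu_i$, define $Ty=\sum_{i\notin I}a_iu_i$. Then $\|FTy\|\le\|Fy\|$, and the Cauchy–Schwarz inequality gives
$$\big(z^\top(y-Ty)\big)^2\le\ell(zz^\top)\sum_{i\in I}(1+\xi\gamma_i^2)a_i^2\le4D\xi\,\|Fy\|^2 .$$
This proves (i).

The coordinates of $v\in V$ are $a_i=\mathbb E_\nu[(z^\top v)(z^\top u_i)]$. Hence (ii) holds with $w(z)=\sum_{i\notin I}(z^\top u_i)Fu_i$. Finally,
$$\|w(z)\|^2=\sum_{i\notin I}\gamma_i^2(z^\top u_i)^2\le\frac2\xi\,\ell(zz^\top)\le\frac{16D^2}{\tau^2}.\qquad∎$$

**Lemma A.2** *Let $D\ge2$ be even, let $J\ge2$, and let $w_1,\dots,w_M\in\mathbb R^D$ have norm at most $R$. There is a $(D/2)\times D$ matrix $\Pi$ with orthonormal rows such that every $u=\sum_ia_iw_i$ satisfies*
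$$\|u\|\le\Big(1+\frac1J\Big)\sqrt2\,\|\Pi u\|+17JR\,\|a\|_1\sqrt{\frac{\ln(2M)}D}.$$

**Proof.** We may assume that $\|a\|_1=1$. Let $s=\lfloor D/(9J^2\ln(2M))\rfloor$. If $s=0$, the last term is at least $R\ge\|u\|$. Suppose then that $s\ge1$.

For a uniformly random $\Pi$ and a fixed $u'\ne0$, [3, Lemma 2.2] gives
$$\Pr\big[\,2\|\Pi u'\|^2\le(1-1/J)\|u'\|^2\,\big]\le\exp\big(-D/(8J^2)\big).$$
There are at most $(2M)^s\le\exp(D/(9J^2))$ averages of $s$ vectors from $\{\pm w_i\}$. Hence some $\Pi$ satisfies $\|u'\|\le(1+1/J)\sqrt2\,\|\Pi u'\|$ for all these averages.

Draw $s$ vectors independently, taking $\operatorname{sign}(a_i)w_i$ with probability $|a_i|$. Their average has mean $u$ and variance at most $R^2/s$. Some average $u'$ thus lies within $R/\sqrt s$ of $u$, and so
$$\|u\|\le(1+1/J)\sqrt2\,\|\Pi u\|+4R/\sqrt s .$$
Since $s\ge D/(18J^2\ln(2M))$, the claim follows. ∎

**Proof of Lemma 2.2.** Let $V_0=\operatorname{span}Z$, and let $y_0$ be the orthogonal projection of $y$ onto $V_0$. Note that $z^\top y=z^\top y_0$ for all $z\in Z$. Applying Lemma A.1 once, with $F$ the inclusion of $V_0$ in $\mathbb R^d$ and $\tau=\eta$, gives the factor $4d$.

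For the other factor, choose an integer $J\ge2$ with $d\le2^{J-1}\le2d$, and let $D_j=2^{J-1-j}$. Let $F_0$ be an isometric embedding of $V_0$ in $\mathbb R^{D_0}$. For $j=0,\dots,J-1$, proceed as follows.

1. Apply Lemma A.1 to $V_j$ and $F_j$, with $\tau=2^{-j/2}\eta/J$. This gives $T_j$, $\nu_j$, and vectors $w(z)$ of norm at most $R_j=4J\sqrt{D_0D_j}/\eta$. Put $V_{j+1}=T_jV_j\subset V_j$.
2. If $j<J-1$, apply Lemma A.2 to the vectors $w(z)$ with $z$ in the support of $\nu_j$, and put $F_{j+1}=\sqrt2\,\Pi F_j$ on $V_{j+1}$.

Set $F_J=0$, $y_{j+1}=T_jy_j$, and $Ty=y_J$. By Lemma A.1(i) and induction, $\|F_jy_j\|\le2^{j/2}\|y\|$. Therefore $|z^\top(y_j-y_{j+1})|\le\eta\|y\|/J$, and summing over $j$ gives (4).

The vector $v=Ty$ belongs to every $V_j$. We use Lemmas A.1(ii) and A.2, together with $D_0\le2d$ and $\ln(4d^2)\le2J\ln2$, to obtain
$$\|F_jv\|\le\Big(1+\frac1J\Big)\|F_{j+1}v\|+\frac{114\,J^{5/2}\sqrt d}{\eta}\ \mathbb E_{\nu_j}|z^\top v| .$$
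For $j=J-1$ this inequality follows from Lemma A.1(ii) alone, since $D_{J-1}=1$.

Let $\nu$ be the average of the measures $\nu_j$. Iterating the inequality and using $114(1+1/J)^J\le310$, we get
$$\|v\|=\|F_0v\|\le\frac{310\,J^{7/2}\sqrt d}{\eta}\,\varphi(v).$$
Since $J\le\log_2(4d)$, this gives (7). ∎

### A.2 Proof of Lemma 3.1

We prove the lemma for every set $Y=\mathbb Z^d+W$, where $W$ is a subspace of codimension $k$ spanned by integer vectors. The proof is by induction on $k$.

Diagonalize $q^2$ on $W$ to obtain an orthogonal decomposition $W=W_0\oplus W_1$, with $q\le\varepsilon\|\cdot\|$ on $W_0$ and $q\ge\varepsilon\|\cdot\|$ on $W_1$. If $u=w+v$ with $w\in W^\perp$ and $v\in W_1$, then $\varepsilon\|v\|\le q(v)\le q(u)+\|w\|$. Hence
$$\|u\|\le(2\|w\|+q(u))/\varepsilon.\tag{14}$$
On $W^\perp$ define the seminorm $q_1(w)=\min_{v\in W_1}q(w+v)$, which is at most $\|w\|$. Let $\sigma=(\varepsilon/k)^k$, with $\sigma=1$ if $k=0$.

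*Case 1: $q_1\ge\sigma\|\cdot\|$ on $W^\perp$.* This case includes $k=0$. Let $T$ be the orthogonal projection onto $W_0^\perp$, so that $q(y-Ty)\le\varepsilon\|y\|$. For $y\in Y$, take $y'=Ty$, which lies in $Y$. Its component $w$ in $W^\perp$ satisfies $\|w\|\le q(y')/\sigma$. By (14),
$$\|y'\|\le\frac{3q(y')}{\varepsilon\sigma}\le C_k\,\varepsilon^{-(k+1)}q(Ty).$$

*Case 2: $q_1(w_1)<\sigma$ for some unit vector $w_1\in W^\perp$.* The set $Y\cap W^\perp$ is the orthogonal projection of $\mathbb Z^d$ onto $W^\perp$. It is a lattice, because $W$ is spanned by integer vectors. It is generated by vectors of norm at most one, so its determinant is at most one.

Complete $w_1$ to an orthonormal basis $w_1,\dots,w_k$ of $W^\perp$. The box
$$\Big\{\sum_it_iw_i:\ |t_1|\le\frac{\varepsilon}{k\sigma},\ \ |t_i|\le\frac\varepsilon k\ \ (i\ge2)\Big\}$$
has volume $2^k$. By Minkowski's theorem it contains a nonzero lattice point $w$. This point satisfies $q_1(w)\le\varepsilon$ and $\|w\|\le\varepsilon/\sigma$. Choose $v\in W_1$ so that $u=w+v$ has $q(u)\le\varepsilon$. Then $u\in Y\setminus W$, and $\|u\|\le3/\sigma$ by (14).

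The subspace $W+\mathbb Ru$ is spanned by integer vectors and has codimension $k-1$. The induction hypothesis therefore applies to $Y+\mathbb Ru$. It gives the map $T$ and, for each $y\in Y$, a point $y''\in Y+\mathbb Ru$ with
$$q(y''-Ty)\le(k-1)\varepsilon,\qquad\|y''\|\le C_{k-1}\,\varepsilon^{-k}(1+q(Ty)).$$
Since $u\in Y$, we can write $y''=y'+tu$ with $y'\in Y$ and $|t|\le\frac12$. Then $q(y'-Ty)\le k\varepsilon$ and
$$\|y'\|\le\|y''\|+3k^k\varepsilon^{-k}\le C_k\,\varepsilon^{-(k+1)}(1+q(Ty)).\qquad∎$$

## References

[1] J. F. Benders. Partitioning procedures for solving mixed-variables programming problems. *Numer. Math.*, 4:238–252, 1962.

[2] C. Coey, M. Lubin, and J. P. Vielma. Outer approximation with conic certificates for mixed-integer convex problems. *Math. Program. Comput.*, 12:249–293, 2020.

[3] S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures Algorithms*, 22:60–65, 2003.

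[4] M. A. Duran and I. E. Grossmann. An outer-approximation algorithm for a class of mixed-integer nonlinear programs. *Math. Program.*, 36:307–339, 1986.

[5] R. Fletcher and S. Leyffer. Solving mixed integer nonlinear programs by outer approximation. *Math. Program.*, 66:327–349, 1994.

[6] A. M. Geoffrion. Generalized Benders decomposition. *J. Optim. Theory Appl.*, 10:237–260, 1972.

[7] D. J. Higham and N. J. Higham. Componentwise perturbation theory for linear systems with multiple right-hand sides. *Linear Algebra Appl.*, 174:111–129, 1992.

[8] B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.*, 41:334–351, 1977.

[9] P. Kerger, M. Molinaro, H. Jiang, and A. Basu. A universal transfer theorem for convex optimization algorithms using inexact first-order oracles. In *Proceedings of the 41st International Conference on Machine Learning*, PMLR 235, 2024.

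[10] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 12:363–366, 1960.

[11] M. Li and L. N. Vicente. Inexact solution of NLP subproblems in MINLP. *J. Global Optim.*, 55:877–899, 2013.

[12] F. Liers, L. Schewe, and J. Thürauf. Radius of robust feasibility for mixed-integer problems. *INFORMS J. Comput.*, 34:243–261, 2022.

[13] M. Lubin, E. Yamangil, R. Bent, and J. P. Vielma. Polyhedral approximation in mixed-integer convex optimization. *Math. Program.*, 172:139–168, 2018.

[14] A. Neumaier and O. Shcherbina. Safe bounds in linear and mixed-integer linear programming. *Math. Program.*, 99:283–296, 2004.

[15] G. Ya. Perel'man. On the $k$-radii of a convex body. *Siberian Math. J.*, 28:665–666, 1987.

[16] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, exposé 5, École Polytechnique, 1980–1981.

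[17] J. Renegar. Some perturbation theory for linear programming. *Math. Program.*, 65:73–91, 1994.

[18] E. Tamm and J. Kronqvist. Separation, constraint qualifications, and cycling in outer approximation. arXiv:2606.26897, 2026.

[19] G. Zakeri, A. B. Philpott, and D. M. Ryan. Inexact cuts in Benders decomposition. *SIAM J. Optim.*, 10:643–657, 2000.
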